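# Amplified Hard Thresholding: Sparse Quadratic Regression in Truly Sub-quadratic Time and Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a model with $K$ pairwise interactions among $p$ features means searching through about $p^2/2$ candidates. Yang, Shen and Sanghavi proposed Interaction Hard Thresholding to do this in sub-quadratic time, and gave a linear convergence theorem for it. We show that the smoothness assumption in that theorem forces its time bound to be at least of order $Kp^2$, on every data set.

We then give an algorithm, Amplified Hard Thresholding (AmpHT), whose cost is below $p^2$ by a polynomial factor. It converges linearly, with high probability, on any fixed real design with restricted strong convexity and bounded upper sparse eigenvalues. It needs no bound on the coefficients, and it has no error floor on noiseless data.

On bounded independent features, with $K\le p^\gamma$ and $\gamma<1/2$, AmpHT uses $\widetilde O(K^{1+\epsilon})$ samples and $p^{2-\Omega(\epsilon)}$ time and space, for every small $\epsilon>0$. With more samples it is truly sub-quadratic for every $\gamma<2/3$.

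## 1 Introduction

A linear model lets each feature act on the response separately. A **quadratic model** also lets features act in pairs:

$$
\text{linear: } y\sim\theta^\top x,\qquad\qquad \text{quadratic: } y\sim x^\top\Theta x=\sum_{a<b}\Theta_{ab}x_ax_b .
$$

If only $K$ coefficients are non-zero, then $\widetilde O(K)$ samples can identify them. Both the input and the output are then far smaller than $p^2$.

The **naive approach** treats each product $x_ax_b$ as a feature and runs a sparse linear solver. One gradient already has $\binom p2$ entries, so this takes quadratic time even with fast matrix multiplication.

Yang, Shen and Sanghavi [1] observed that iterative hard thresholding (IHT) needs only the large entries of the gradient. Their algorithm, IntHT, looks for these entries with a sketch. Their main result (Theorem 4) gives linear convergence in expectation to an error ball. Their Corollary 6 asserts a cost of $\widetilde O(k(k+p))$, where $k$ is the sparsity of the iterates. That corollary does not follow. The theorem uses a smoothness constant that measures the entire gradient, while the proof for random features controls only its sparse projections. Proposition 7 below shows that the former constant is always large.

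**Our motivation** is to obtain a convergence theorem whose assumptions are compatible with sub-quadratic cost, including when $K$ is a power of $p$.

**In this paper** we prove such a theorem. To our knowledge it is the first to give time $p^{2-\Omega(1)}$ for polynomially many interactions under sparse eigenvalue conditions alone.

### 1.1 Main Contributions

Given samples $(x_i,y_i)$, $i\in[n]$, we study the problem

$$
\min_{\|\Theta\|_0\le K}F(\Theta),\qquad F(\Theta)=\frac1n\sum_{i\in[n]}f(x_i^\top\Theta x_i,y_i).
$$

Our algorithm is **AmpHT** (Algorithm 1). The results are as follows.

1. We find all large entries of the gradient by sketching an entrywise product of several importance-sampled gradients. This works for arbitrary real features under one upper sparse eigenvalue bound (**Theorem 1**, **Lemma 2**).
2. The detection threshold shrinks with the residual. We use this to prove linear convergence, with an extra error that comes only from coefficients that are small relative to the noise. This is our main result, **Theorem 4**.
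3. For bounded independent features we obtain the bounds in the table below (**Corollary 6**). The number of rounds is logarithmic in the accuracy.
4. The main theorem of [1] cannot give a sub-quadratic bound for any design or loss (**Proposition 7**).

| Sparsity | Samples $n$ | Time per round, and space |
|---|---|---|
| $K\le p^\gamma$, $\gamma<\frac{2}{4+3\epsilon}$ | $\widetilde O(K^{1+\epsilon})$ | $p^{2-\epsilon/(4+4\epsilon)+o(1)}$ |
| $K=p^{o(1)}$ | $\widetilde O(K^{1+\epsilon})$ | $p^{3/2+1/(2+2\epsilon)+o(1)}$ |
| $K\le p^\gamma$, $\gamma<1$ | $\widetilde O(K^{1/3}p^{2/3})$ | $(np+K^{3/4}p^{3/2})\,p^{o(1)}$ |
| $K\le p^{1/6}$ | $\widetilde O(K)$ | $O(p^2/\log^J p)$, any fixed $J$ |

Here $\epsilon>0$ is any constant. The third row is truly sub-quadratic for $\gamma<2/3$. We do not reach the full range $\gamma<1$ sought in [1].

**Notation.** Let $[p]=\{0,\dots,p-1\}$, $\mathcal I=\{(a,b)\in[p]^2:a<b\}$ and $P=|\mathcal I|$. Parameters and gradients lie in $\mathbb R^{\mathcal I}$. A constant feature supplies the linear terms. The operator $\mathcal P_S$ keeps the entries in $S$, and $\mathcal H_k$ keeps $k$ entries of largest magnitude. For $u\in\mathbb R^n$, put $\|u\|_n^2=\frac1n\sum_i u_i^2$.

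We count exact real operations and assume $n\le p^{O(1)}$. The cost of multiplying an $n_1\times n_2$ matrix by an $n_2\times n_3$ matrix is $\mathrm{MM}(n_1,n_2,n_3)$. The symbol $\widetilde O$ hides logarithmic factors. A factor $p^{o(1)}$ in a cost can be made $O_\varepsilon(p^\varepsilon)$ for every fixed $\varepsilon>0$.

## 2 Related Work

**Learning with interactions.** Many methods assume that interacting variables also have main effects [2, 3]. Others find relevant variables through higher moments of the response [4]. This requires a suitable product distribution and gives no information for uniform $\pm1$ features. Shanmugam et al. [5] treat structured quadratic logistic models. The *xyz* algorithm [6] searches for interactions by hashing. With $K$ interactions of equal size its exponent is $2-O(K^{-1/2})$, which tends to 2.

**Sparse recovery and IHT.** IHT was analyzed for compressed sensing in [7] and for general losses in [8]. We use the thresholding inequality of Liu and Barber [9]. The plan of replacing the gradient by a search for its large entries is taken from [1]. Choi, Iwen and Krahmer [10] follow a similar plan with specially designed sample points.

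**Finding large inner products.** Our search routine builds on several known ideas:

- G. Valiant [11] introduced amplification by tensor powers, followed by signed aggregation and fast matrix multiplication.
- Karppa, Kaski and Kohonen [12] sampled from Cartesian products and computed the aggregation by matrix multiplication too. See also Alman [13].
- Pagh [14] recovered indices from masked sketches of a matrix product.
- Cormode and Dark [15] combined such decoding with fast matrix multiplication on real data. They do not amplify, and they note that the amplification in [11, 12] relies on Boolean inputs.
- Importance sampling of matrix products is classical [16].

Our addition is an analysis in which one sparse eigenvalue controls the sampling variance, the background entries and the output size together. It applies to unbounded real data. It also avoids the polynomial overheads that [11, 12] incur when correlations are polynomially small. Section 5 gives the comparison.

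**Others.** Correlation search has been used to speed up robust sparse mean estimation and sparse PCA [17, 18]. Our numerical exponents use the recent bound $\omega\le9/4$ [19] and its rectangular extension [20]. Correctness does not depend on which multiplication algorithm is used.

## 3 Amplified Hard Thresholding

Let $f'$ be the derivative of $f$ in its first argument, and let $u_i(\Theta)=f'(x_i^\top\Theta x_i,y_i)$ be the residuals. Then

$$
\nabla F(\Theta)=\mathcal G(u(\Theta)),\qquad \mathcal G(u)_{ab}=\frac1n\sum_i u_ix_{ia}x_{ib}.
$$

We first explain the design informally.

**Sketching the gradient itself is too expensive.** Suppose the features are random signs and the residuals have unit size. The wanted entries have size about $K^{-1/2}$. On a batch of $m$ samples, every other entry has size about $m^{-1/2}$. Hashing into $N$ cells therefore leaves noise $p/\sqrt{mN}$ in each cell. Detection needs $mN\gtrsim Kp^2$, and the sketch used in [1] costs about $mN$.

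**A key observation** is that multiplying $q$ independent batch gradients entry by entry raises the signal-to-background ratio to the power $q$. The product has rank at most $m^q$. We hash its rows and its columns separately into $B\approx p(K/m)^{q/2}$ buckets. The resulting sketch is one matrix product of shape $B\times m^q\times B$.

The sketch only selects positions. The update uses the exact gradient at those positions.

> **Algorithm 1: Amplified Hard Thresholding (AmpHT)**
>
> **Parameters:** sparsity $k$, step size $1/L$, number of rounds $T$, and the parameters of AEE.
>
> Set $\Theta^0=0$. For $t=0,\dots,T-1$:
> 1. Compute $u=u(\Theta^t)$.
> 2. Set $S=\mathrm{AEE}(u)\cup\operatorname{supp}(\Theta^t)$, using fresh randomness.
> 3. Compute $\mathcal P_S\mathcal G(u)$ exactly.
> 4. Set $\Theta^{t+1}=\mathcal H_k\big(\Theta^t-\frac1L\mathcal P_S\mathcal G(u)\big)$.

> **Algorithm 2: Amplified Entry Extraction (AEE), in brief**
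>
> **Parameters:** an eigenvalue bound $\Lambda$, and positive integers $R$ (resolution), $m$ (batch size), $q$ (number of factors) and $d$ (repetitions).
>
> Draw $q$ batches, sampling index $i$ with probability proportional to $u_i^2$. Sketch the entrywise product of the reweighted batch gradients. Read one index pair from each large cell. Return the pairs found in a majority of $d$ repetitions.

Appendix A specifies AEE in full.

## 4 Theoretical Guarantees

We first treat fixed data and then specialize to random features. The proofs are in Appendix C.

### 4.1 Preliminaries

Define the upper sparse eigenvalues of the design by

$$
L_s=\max\Big\{\frac1n\sum_i(x_i^\top Vx_i)^2:\ V\in\mathbb R^{\mathcal I},\ \|V\|_0\le s,\ \|V\|_F=1\Big\}.
$$

**Assumption 1 (Smooth loss).** For each $i$, the function $f'(\cdot,y_i)$ is 1-Lipschitz.

**Assumption 2 (Restricted curvature).** We have $L_{2k}\le L$ and $L_m\le\Lambda$. There is $\alpha>0$ such that, for all $k$-sparse $\Theta,\Theta'$,

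$$
F(\Theta')\ge F(\Theta)+\langle\nabla F(\Theta),\Theta'-\Theta\rangle+\tfrac\alpha2\|\Theta'-\Theta\|_F^2 .
$$

Write $\kappa=L/\alpha\ge1$. For a $K$-sparse target $\Theta^\star$ and a level $\lambda\ge0$, define

$$
\zeta=\max_{|\Omega|\le k+K}\|\mathcal P_\Omega\nabla F(\Theta^\star)\|_F,\qquad
\sigma=\|u(\Theta^\star)\|_n,\qquad
K_\lambda=\#\{e:0<|\Theta^\star_e|<\lambda\}.
$$

Thus $\zeta$ is the usual statistical error of IHT, $\sigma$ is the noise level, and $K_\lambda$ counts the weak coefficients.

**Note.** For least squares, $L_s$ is at most the smoothness constant of the same order in [1]. Unlike [1], we use Assumption 1 and an eigenvalue bound at an order $m$ larger than $k$. Theorem 5 verifies our assumptions for the random design considered in [1].

### 4.2 Main Results

**Analysis of AEE.** Throughout, set

$$
c=10^4,\qquad \ell=\lceil\log_2p\rceil,\qquad B=\big\lceil c\ell\,\big(R+\sqrt p+p\,(2R/m)^{q/2}\big)\big\rceil. \tag{1}
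$$

**Theorem 1 (Recovering the large entries of the gradient).** *Suppose $L_m\le\Lambda$, $m\ge cqR$ and $d\ge8\ln(p^2/\delta)$. For every $u\in\mathbb R^n$, AEE returns at most $cR$ pairs. With probability at least $1-\delta$, they include every $e\in\mathcal I$ with*

$$
|\mathcal G(u)_e|>\sqrt{\Lambda/R}\;\|u\|_n. \tag{2}
$$

*The time and working space are*

$$
O(n)+\widetilde O\Big(d\cdot\mathrm{MM}(B,m^q,B)+dB\cdot\mathrm{MM}\big(m^{\lfloor q/2\rfloor},\lceil p/B\rceil,m^{\lceil q/2\rceil}\big)\Big). \tag{3}
$$

To express (3) as a power of $p$, write $R=p^r$ and $m=p^\mu$, and define

$$
\psi(\beta,w)=2\beta+\frac{\max\{2w-\beta,0\}^2}{4w},\qquad
E=\psi\Big(1-\frac{q(\mu-r)}2,\ q\mu\Big).
$$

**Lemma 2 (Exponent of the extraction step).** *If $m\ge cqR$ and $q(3\mu-r)\le2$, then (3) is at most $O(n)+d\,(mp+p^E)\,p^{o(1)}$. Moreover:*

*(i) If $q=\lfloor 2/(3\mu+r)\rfloor\ge1$, then $E\le 2-\dfrac{q}{2(q+1)}\Big(1-\dfrac r\mu\Big)$.*

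*(ii) If $q=1$ and $\mu=(2+r)/3$, then $E=\frac34(2+r)$.*

**Convergence of AmpHT.** We say that AEE *succeeds* if it returns every pair satisfying (2). We choose

$$
k\ge4\kappa^2K,\qquad R\ge 64KL\Lambda/\alpha^2. \tag{4}
$$

**Theorem 3 (Per-round convergence).** *Suppose Assumptions 1 and 2 and (4) hold. Let $\Theta^\star$ be $K$-sparse, and let $\lambda\ge(8\sigma/\alpha)\sqrt{\Lambda/R}$. If AEE succeeds in round $t$, then*

$$
\|\Theta^{t+1}-\Theta^\star\|_F^2\le\Big(1-\frac1{2\kappa}\Big)\|\Theta^t-\Theta^\star\|_F^2+\frac1{2\kappa}\Big(\frac{4\zeta^2}{\alpha^2}+\frac{K_\lambda\lambda^2}2\Big).
$$

**Theorem 4 (Main result).** *Suppose Assumptions 1 and 2 and (4) hold, $m\ge cqR$, and $d=\lceil8\ln(Tp^2/\delta)\rceil$. With probability at least $1-\delta$, the following holds for all $t\le T$, all $K$-sparse $\Theta^\star$ and all $\lambda\ge(8\sigma/\alpha)\sqrt{\Lambda/R}$:*

$$
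\boxed{\ \|\Theta^t-\Theta^\star\|_F^2\le\Big(1-\frac1{2\kappa}\Big)^t\|\Theta^\star\|_F^2+\frac{4\zeta^2}{\alpha^2}+\frac{K_\lambda\lambda^2}{2}\ }
$$

*If also $q(3\mu-r)\le2$, then the time per round and the working space are at most*

$$
\widetilde O\big(n(k+R)\big)+d\,(mp+p^E)\,p^{o(1)}.
$$

**Remark 1.** If $\sigma=0$, then $\zeta=0$ and we may take $\lambda=0$, so the error tends to zero geometrically. If no non-zero coefficient is below $\lambda$, only the usual statistical error remains. The algorithm does not need to know $\sigma$, $\lambda$ or the size of $\Theta^\star$.

By comparison, Theorem 4 of [1] holds in expectation and uses an entrywise bound on the target and the iterates. Its error also includes a term from a fixed extraction threshold, which remains on noiseless data.

**Computational analysis.** We now take the least squares loss $f(z,y)=(z-y)^2/2$ and independent, identically distributed samples from the following model.

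- The last coordinate of $x$ is 1. The others are independent, with mean 0, variance 1 and magnitude at most a constant $A$.
- The response is $y=x^\top\Theta^\star x+\xi$, where $\Theta^\star$ is $K$-sparse and $\mathbb E[\exp(t\xi)\mid x]\le\exp(t^2\sigma_0^2/2)$ for all real $t$.

**Theorem 5 (Sufficient sample size).** *There is an absolute constant $C_0$ with the following property. If $m\ge2k$ and $n\ge C_0A^4m\ln^4p$, then with probability $1-O(p^{-2})$ Assumptions 1 and 2 hold with $\alpha=1/2$ and $L=\Lambda=3/2$, and*

$$
\sigma\le2\sigma_0,\qquad \zeta^2\le 12(k+K)\sigma_0^2\,\frac{\ln p}n .
$$

**Corollary 6 (Truly sub-quadratic time and space).** *In this model, take $k=36K$, any integer $R\ge576K$, $n=\lceil C_0A^4m\ln^4p\rceil$ and $T\le p^{O(1)}$, with $m$ as below. Let $\lambda=40\sigma_0/\sqrt R$. For suitable $q$ and $d$, with probability $1-O(p^{-2})$,*

$$
\|\Theta^T-\Theta^\star\|_F^2\le\Big(\frac56\Big)^T\|\Theta^\star\|_F^2+O\Big(\frac{\sigma_0^2K\log p}n+\frac{\sigma_0^2K_\lambda}R\Big). \tag{5}
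$$

*For fixed $\epsilon,\gamma,J>0$, the time per round and the total space, including the input, are bounded as follows.*

*(a) Let $R\le p^\gamma$ with $\gamma<2/(4+3\epsilon)$, and let $m=\lceil cR^{1+\epsilon}\log_2p\rceil$. The bound is $p^{2-\epsilon/(4+4\epsilon)+o(1)}$. It improves to $p^{3/2+1/(2+2\epsilon)+o(1)}$ if $R=p^{o(1)}$, and to $p^{3/2+o(1)}$ if $R=O(1)$.*

*(b) Let $R\le p^\gamma$ with $\gamma<1$, and let $m=\lfloor(Rp^2)^{1/3}\rfloor$. The bound is $(np+R^{3/4}p^{3/2})\,p^{o(1)}$.*

*(c) Let $R\le p^{1/6}$, and let $m=\lceil cR\log^{J'}p\rceil$ for a sufficiently large constant $J'=J'(J)$. The bound is $O(p^2/\log^Jp)$.*

The table in Section 1.1 is the case $R=576K$. A larger $R$ resolves weaker coefficients. With no condition on the coefficients, the statistical error in (5) is $\widetilde O(\sigma_0^2K/n^{1/(1+\epsilon)})$ in case (a) and $\widetilde O(\sigma_0^2K/n)$ in case (c). In case (b) the cost is $p^{2-\Omega(1)}$ for $\gamma<2/3$, and it is almost linear in the input size $np$ for $\gamma\le2/5$.

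## 5 Comparison with Earlier Bounds

Our results are asymptotic, and we report no experiments. This section addresses three questions: (i) What cost does the theorem of [1] give? (ii) What do existing correlation search bounds give? (iii) What remains open?

**The cost of IntHT.** Let $f_{\mathcal B}$ be the average loss on a batch $\mathcal B$ of size $m_0$. Assumption 2 of [1] requires restricted strong convexity of $F$ with a constant $\alpha_0$. It also requires, for every batch and all $\Theta,\Theta'$ with sparse difference,

$$
\|\nabla f_{\mathcal B}(\Theta)-\nabla f_{\mathcal B}(\Theta')\|_F\le L_0\|\Theta-\Theta'\|_F. \tag{6}
$$

The norm on the left runs over all entries, and Lemma 2 of [1] uses this to choose the sketch size. The contraction factor in their Theorem 4 is at least $\kappa_1=\nu(1-2\eta\alpha_0+2\eta^2L_0^2)$, where $\eta$ is the step size and $\nu\ge1+\sqrt{K/k}$.

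**Proposition 7 (Unprojected smoothness forces quadratic cost).** *For every design and every differentiable loss satisfying these conditions, $L_0^2/\alpha_0^2\ge P/m_0$. If $\kappa_1<1$, then $m_0k>KP$.*

The cost bound per round in [1] is $\widetilde O(m_0(p+b))$, with a sketch size $b$ of order at least $k$. It is therefore at least of order $Kp^2$ whenever their theorem gives a contraction. The proposition also shows that Theorem 5 of [1] cannot hold for the constant in (6) when $m_0=o(p^2)$.

**Existing correlation search bounds.** The results of [11, 12] concern Boolean vectors, with outlier level $\rho$ and background level $\tau_0$. Our setting corresponds to $\rho^2=p^{-r}$ and $\tau_0^2=p^{-\mu}$. We evaluate their bounds with the current multiplication exponents.

- Valiant's exponent, as stated in [12, Theorem 1.4], becomes $\frac{11}7+\frac{9r}{4\mu}$. This is below 2 only if $m>R^{21/4}$.
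- The bound of [12, Theorem 1.7] has a factor $\tau_0^{-4}$. Its exponent is at least $\frac32+\frac r{2\mu}+2\mu\ge\frac32+2\sqrt r$. This is below 2 only if $R<p^{1/16}$. When $m=R^{1+\epsilon}$, it requires $R<p^{\epsilon/4}$.

Lemma 2 allows $R\le p^\gamma$ for every $\gamma<2/3$, and for every $\gamma<1/2$ when $m=R^{1+\epsilon}$ with small $\epsilon$. The gain does not rest on the 2026 multiplication bounds. For any square exponent $\omega$, case (b) costs $(np+(Rp^2)^{\omega/3})p^{o(1)}$. With $\omega<2.372$ this already covers $\gamma<0.52$.

**What remains open.** We obtain no sub-quadratic time bound for $\gamma\in[2/3,1)$. With $\widetilde O(K)$ samples and polynomial $K$, our saving is only polylogarithmic. For constant $K$ the model includes learning a noisy parity of two variables, a form of the light bulb problem. Our exponent $3/2$ there equals the exponent $2\omega/3$ of [12, 13], and we claim no improvement for that special case.

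## Appendix A. Details of AEE

Take $c,\ell,B$ from (1), and put $\tau=R^{-q/2}/4$. Let $\mathrm{bit}_j(a)$ be the $j$-th binary digit of $a$. We use $2\ell+1$ *masks*, which are pairs $(\chi,\chi')$ of functions from $[p]$ to $\{0,1\}$. They are $(1,1)$, together with $(\mathrm{bit}_j,1)$ and $(1,\mathrm{bit}_j)$ for $j\in[\ell]$.

> **Algorithm 3: AEE in full**
>
> If $u=0$, return the empty set. Otherwise perform $d$ independent repetitions of Steps 1–4.
>
> 1. Draw independent lists $\mathcal B_1,\dots,\mathcal B_q$. Each has $m$ independent indices from the distribution $\pi_i=u_i^2/(n\|u\|_n^2)$. Define, without computing them, the $p\times p$ matrices
> $$\widehat C^{(j)}=\frac1m\sum_{i\in\mathcal B_j}\frac{\|u\|_n}{\sqrt\Lambda\,u_i}\,x_ix_i^\top,\qquad W_{ab}=\prod_{j=1}^q\widehat C^{(j)}_{ab}.$$
> 2. Draw independent, uniformly random functions $h_1,h_2:[p]\to[B]$ and $s_1,s_2:[p]\to\{\pm1\}$.
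> 3. For each mask, compute the $B\times B$ sketch
> $$Y^{\chi,\chi'}_{v,v'}=\sum_{a:\,h_1(a)=v}\ \sum_{b:\,h_2(b)=v'}\chi(a)\chi'(b)s_1(a)s_2(b)W_{ab}.$$
> Use the method in Step V of Appendix C.1.
> 4. For each cell with $|Y^{1,1}_{v,v'}|\ge\tau$, define integers $a,b$ by
> $$\mathrm{bit}_j(a)=\mathbf 1\{|Y^{\mathrm{bit}_j,1}_{v,v'}|\ge\tau\},\qquad \mathrm{bit}_j(b)=\mathbf 1\{|Y^{1,\mathrm{bit}_j}_{v,v'}|\ge\tau\}.$$
> Report $(a,b)$ if it lies in $\mathcal I$ and $(h_1(a),h_2(b))=(v,v')$.
>
> Return the pairs reported more than $d/2$ times. If there are more than $cR$ such pairs, return the empty set instead.

## Appendix B. Technical Lemmas

We use three results from the literature.

**Fact A** ([20, Corollary 1.2]; the square case is [19]). Over fields of characteristic zero, for fixed $z\ge0$ and $\varepsilon>0$, we have $\mathrm{MM}(N,\lceil N^z\rceil,N)=O(N^{\phi(z)+\varepsilon})$. Here $\phi(z)=2$ for $z\le1/2$, and $\phi(z)=1+z+1/(4z)$ for $z\ge1/2$.

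**Fact B** ([21]; see [22, Appendix A]). We have $\mathrm{MM}(N,\lfloor N^{0.172}\rfloor,N)\le N^2\log^{O(1)}N$.

**Fact C** ([23, Theorem 12.31]). Consider $N$ functions that are orthonormal under a probability measure and bounded in magnitude by $M$. Let $\Phi$ be the $n\times N$ matrix of their values at $n$ independent points from that measure. There is an absolute constant $C_1$ such that, if $n\ge C_1M^2s\ln^4N$, then with probability at least $1-N^{-\ln^3N}$,

$$
\tfrac12\|v\|_2^2\le\tfrac1n\|\Phi v\|_2^2\le\tfrac32\|v\|_2^2\quad\text{for all $s$-sparse }v.
$$

The next lemma is a form of the relative concavity bound of [9].

**Lemma 8 (Hard thresholding).** *Let $\Theta^+=\mathcal H_k(Z)$, and let $\Theta^\star$ be $K$-sparse with $K\le k$. Then*

$$
\|\Theta^\star-Z\|_F^2\ge\|\Theta^+-Z\|_F^2+\big(1-\sqrt{K/k}\big)\|\Theta^+-\Theta^\star\|_F^2.
$$

*Proof.* Let $X=\langle\Theta^\star-\Theta^+,Z-\Theta^+\rangle$. After expanding the square, it suffices to show $2X\le\sqrt{K/k}\,\|\Theta^+-\Theta^\star\|_F^2$.

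Put $S_1=\operatorname{supp}\Theta^\star\setminus\operatorname{supp}\Theta^+$ and $S_2=\operatorname{supp}\Theta^+\setminus\operatorname{supp}\Theta^\star$. Let $j=|S_1|$ and $z=\|Z-\Theta^+\|_\infty$. Since $Z-\Theta^+$ vanishes on $\operatorname{supp}\Theta^+$, we have $X\le z\sqrt j\,\|\mathcal P_{S_1}\Theta^\star\|_F$. We may therefore assume $z,j>0$.

Then $\Theta^+$ has $k$ entries of magnitude at least $z$, and $|S_2|\ge k-K+j$. Since $j/(k-K+j)\le K/k$,

$$
2X\le2\sqrt{K/k}\,\|\mathcal P_{S_2}\Theta^+\|_F\|\mathcal P_{S_1}\Theta^\star\|_F\le\sqrt{K/k}\,\|\Theta^+-\Theta^\star\|_F^2.\qquad\square
$$

**Lemma 9 (Few gradient entries are large).** *Suppose $L_m\le\Lambda$ and $u\ne0$. Let $C=\mathcal G(u)/(\sqrt\Lambda\|u\|_n)$. Then $\sum_{e\in S}C_e^2\le1$ for every $S\subseteq\mathcal I$ with $|S|\le m$. Consequently, for each positive integer $j\le m$, fewer than $j$ entries satisfy $C_e^2>1/j$.*

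*Proof.* Let $V=\mathcal P_S\mathcal G(u)$. By Cauchy–Schwarz,

$$
\|V\|_F^2=\frac1n\sum_iu_i\,x_i^\top Vx_i\le\|u\|_n\sqrt\Lambda\,\|V\|_F.
$$

This is the first claim. Any $j$ entries with $C_e^2>1/j$ would contradict it. $\square$

## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 1

If $u=0$, no pair satisfies (2). Otherwise take $C$ from Lemma 9, and set $C_{ba}=C_{ab}$. Call an off-diagonal pair $e$ *heavy* if $C_e^2>1/R$, and *light* if $C_e^2\le1/(cR)$. The heavy pairs in $\mathcal I$ are exactly those satisfying (2).

In Steps I–III we fix one repetition and one pair $e=(a,b)\in\mathcal I$.

**Step I: the size of $W_e$.** For $i\sim\pi$, the variable $\|u\|_nx_{ia}x_{ib}/(\sqrt\Lambda u_i)$ has mean $C_e$. Its second moment is

$$
\frac1{n\Lambda}\sum_{i:\,u_i\ne0}x_{ia}^2x_{ib}^2\le\frac{L_1}\Lambda\le1.
$$

So $\widehat C^{(j)}_e$ has mean $C_e$ and variance at most $1/m$. By independence of the lists, every off-diagonal pair satisfies

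$$
\mathbb EW_e=C_e^q,\qquad \mathbb EW_e^2\le(C_e^2+1/m)^q. \tag{7}
$$

The condition $m\ge cqR$ gives $(1+R/m)^q\le\exp(1/c)\le1+2/c$.

If $e$ is heavy, then $\operatorname{Var}W_e\le(2/c)C_e^{2q}$ and $|C_e|^q>4\tau$. Chebyshev's inequality gives $\Pr(|W_e|<2\tau)\le8/c$.

If $e$ is light, then $\mathbb EW_e^2\le(2/(cR))^q\le(2/c)R^{-q}$. Markov's inequality gives $\Pr(|W_e|\ge\tau/2)\le128/c$.

**Step II: collisions with heavy or diagonal pairs.** An ordered pair $(a',b')\ne e$ *collides* with $e$ if $h_1(a')=h_1(a)$ and $h_2(b')=h_2(b)$. This has probability $1/B$ if $a'=a$ or $b'=b$, and probability $1/B^2$ otherwise.

Let $\mathcal D$ be the set of ordered pairs that are heavy or diagonal. By Lemma 9, fewer than $2R$ ordered pairs are heavy. Hence some member of $\mathcal D\setminus\{e\}$ collides with $e$ with probability at most

$$
\frac{2R+2}B+\frac p{B^2}\le\frac5c.
$$

**Step III: the remaining pairs.** Fix a mask. Let $N$ be the total contribution to the cell of $e$ from pairs outside $\mathcal D\cup\{e\}$. The products $s_1(a')s_2(b')$ are orthonormal as $(a',b')$ ranges over ordered pairs. The signs, the hash functions and $W$ are independent. Thus (7) gives

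$$
\mathbb EN^2\le\sum_{e'\notin\mathcal D\cup\{e\}}\Pr(e'\text{ collides with }e)\,(C_{e'}^2+1/m)^q.
$$

First consider the terms with $1/m<C_{e'}^2\le1/R$. By Lemma 9, fewer than $m$ of these pairs lie in $\mathcal I$. Their values $C_{e'}^2$ therefore sum to at most 2 over both orders. Each satisfies

$$
(C_{e'}^2+1/m)^q\le2C_{e'}^2\,R^{1-q}(1+2/c).
$$

Together these terms contribute at most $5R^{1-q}/B$.

The terms with $C_{e'}^2\le1/m$ contribute at most $(2p/B+p^2/B^2)(2/m)^q$.

Put $\varrho=(2R/m)^{q/2}\le1$. By the choice of $B$ in (1),

$$
R^q\,\mathbb EN^2\le\frac{5R}B+\frac{2p\varrho}B+\Big(\frac{p\varrho}B\Big)^2\le\frac8{c\ell}.
$$

So $\Pr(|N|\ge\tau/2)\le512/(c\ell)$. There are at most $3\ell$ masks. Except with probability $1536/c$, we have $|N|<\tau/2$ for all of them.

**Step IV: decoding and voting.** For a heavy or light pair $e$, the exceptional events above have total probability at most $(128+5+1536)/c<1/4$. Outside these events, the entry of each sketch in the cell of $e$ equals

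$$
\chi(a)\chi'(b)s_1(a)s_2(b)W_e+N,\qquad |N|<\tau/2.
$$

If $e$ is heavy, this has magnitude at least $\tau$ exactly when $\chi(a)\chi'(b)=1$. All digits are then read correctly, and $e$ is reported. If $e$ is light, the unmasked entry has magnitude below $\tau$. A pair can be reported only from its own cell, so $e$ is not reported.

By Hoeffding's inequality, the majority vote errs on a given heavy or light pair with probability at most $\exp(-d/8)\le\delta/p^2$. Hence, with probability at least $1-\delta$, it keeps every heavy pair and no light pair. Since $cR\le m$, Lemma 9 shows that fewer than $cR$ pairs of $\mathcal I$ are not light. The final size check then passes.

**Step V: cost.** Preparing $\pi$ takes $O(n)$ time, and each draw takes logarithmic time. We have $W_{ab}=\langle U_a,V_b\rangle$, where

$$
U_a=\bigotimes_{j=1}^q\Big(\frac{\|u\|_n\,x_{ia}}{m\sqrt\Lambda\,u_i}\Big)_{i\in\mathcal B_j},\qquad
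V_b=\bigotimes_{j=1}^q(x_{ib})_{i\in\mathcal B_j}.
$$

Each sketch is therefore a product $\bar U\bar V^\top$ of two $B\times m^q$ matrices. Row $v$ of $\bar U$ is $\sum_{a:\,h_1(a)=v}\chi(a)s_1(a)U_a$, and $\bar V$ is defined likewise. The product costs $\mathrm{MM}(B,m^q,B)$.

We form $\bar U$ by the device of [12]. Write $U_a=U_a'\otimes U_a''$, where $U_a'$ contains the first $\lfloor q/2\rfloor$ factors. Split each bucket into groups of size at most $\lceil p/B\rceil$. This gives at most $2B$ groups. The sum over one group, reshaped as a matrix, is $\sum_a\chi(a)s_1(a)U_a'(U_a'')^\top$. It costs

$$
\mathrm{MM}\big(m^{\lfloor q/2\rfloor},\lceil p/B\rceil,m^{\lceil q/2\rceil}\big).
$$

Writing down the factors and adding up the groups cost no more, up to constants. The same method forms $\bar V$.

There are $d(2\ell+1)$ sketches. Decoding and counting the votes take $\widetilde O(dB^2)$ time. This proves (3) for time, and the working space is bounded by the time. $\square$

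### C.2 Proof of Lemma 2

Put $w=q\mu$ and $\beta=1-q(\mu-r)/2$. The condition $q(3\mu-r)\le2$ says that $w\le\beta$. Thus $\beta\ge1-w/2\ge1-\beta/2$, and we have

$$
2/3\le\beta\le1,\qquad r\le w\le\beta.
$$

Also $q^q\le m^q\le p$, so $2^q=p^{o(1)}$. By (1), $p^\beta\le B\le p^{\beta+o(1)}$.

Since $\beta\phi(w/\beta)=\psi(\beta,w)$, Fact A gives $\mathrm{MM}(B,m^q,B)\le p^{E+o(1)}$. This is uniform in the parameters. Indeed, $\psi$ is uniformly continuous on the range used, so we may pad each product to one of finitely many shapes.

Now consider the second term of (3). For $q=1$ it is $\widetilde O(d(p+B)m)\le dmp^{1+o(1)}$.

For $q\ge2$, both outer dimensions of the small products are at least $p^{w/3}$. Cut these products into square ones of side about $p^z$, where $z=\min\{1-\beta,w/3\}$. Using $\phi(1)=9/4$, the total exponent is at most $1+w-\frac34z$. We claim that

$$
1+w-\tfrac34z\ \le\ \tfrac34(2\beta+w)\ \le\ \psi(\beta,w).
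$$

If $z=w/3$, the first inequality is $\beta\ge2/3$. If $z=1-\beta$, it is $1+w\le3\beta$, which follows from $w\le\beta$ and $\beta\ge1/2$. The second inequality is clear for $w\le\beta/2$, where $\psi=2\beta$. For $w\ge\beta/2$ it follows from the identity

$$
\psi(\beta,w)=\tfrac34(2\beta+w)+\frac{(\beta-w)^2}{4w}.
$$

This proves the cost bound. The identity also gives (ii), where $\beta=w=(2+r)/3$.

For (i), put $\theta=r/\mu$ and $g(w)=\psi(1-(1-\theta)w/2,\,w)$. The function $\psi$ is a linear function plus the perspective of a convex function, so $g$ is convex. We have $g(0^+)=2$. At $w^*=2/(3+\theta)$,

$$
g(w^*)=\frac{4(1+\theta)}{3+\theta}+\frac{(1-\theta)^2}{2(3+\theta)}=2-\frac{1-\theta}2 .
$$

Since $q=\lfloor w^*/\mu\rfloor$, we have $q/(q+1)\le q\mu/w^*\le1$. Convexity now gives

$$
E=g(q\mu)\le2-\frac q{q+1}\cdot\frac{1-\theta}2.\qquad\square
$$

### C.3 Proof of Theorem 3

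Write $\Theta=\Theta^t$, $\Theta^+=\Theta^{t+1}$ and $G=\nabla F(\Theta)$. Let $D=\|\Theta-\Theta^\star\|_F$ and $D_+=\|\Theta^+-\Theta^\star\|_F$. Define

$$
Q(V)=\langle\mathcal P_SG,V-\Theta\rangle+\tfrac L2\|V-\Theta\|_F^2.
$$

Up to an additive constant, $Q(V)$ equals $\frac L2\|V-Z\|_F^2$, where $Z=\Theta-\mathcal P_SG/L$.

The difference $\Theta^+-\Theta$ is $2k$-sparse and supported in $S$. Assumption 1 and $L_{2k}\le L$ therefore give $F(\Theta^+)\le F(\Theta)+Q(\Theta^+)$. By (4), $L\sqrt{K/k}\le\alpha/2$. Lemma 8 then yields

$$
F(\Theta^+)\le F(\Theta)+Q(\Theta^\star)-\Big(\frac L2-\frac\alpha4\Big)D_+^2. \tag{8}
$$

Let $M=\operatorname{supp}\Theta^\star\setminus S$ and $\Delta=\sqrt{\Lambda/R}\,\|u(\Theta)\|_n$. Outside $S$ we have $\Theta_e=0$. Because AEE succeeded, we also have $|G_e|\le\Delta$ there. Restricted strong convexity at $\Theta$ gives

$$
Q(\Theta^\star)\le F(\Theta^\star)-F(\Theta)+\frac{L-\alpha}2D^2+\Delta\|\mathcal P_M\Theta^\star\|_1, \tag{9}
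$$

where $\|\cdot\|_1$ is the entrywise norm. Restricted strong convexity at $\Theta^\star$ gives

$$
F(\Theta^+)-F(\Theta^\star)\ge\frac\alpha2D_+^2-\zeta D_+\ge\frac\alpha4D_+^2-\frac{\zeta^2}\alpha. \tag{10}
$$

Combining (8)–(10), we obtain

$$
\frac L2D_+^2\le\frac{L-\alpha}2D^2+\frac{\zeta^2}\alpha+\Delta\|\mathcal P_M\Theta^\star\|_1. \tag{11}
$$

It remains to bound the last term. Assumption 1 and $L_{2k}\le L$ give $\|u(\Theta)\|_n\le\sigma+\sqrt L\,D$. By (4) and the condition on $\lambda$,

$$
\Delta\le\frac\alpha8\Big(\lambda+\frac D{\sqrt K}\Big).
$$

Since $\Theta$ vanishes on $M$, we have $\|\mathcal P_M\Theta^\star\|_F\le D$, and so $\|\mathcal P_M\Theta^\star\|_1\le\sqrt K D$. Next, $\lambda|\Theta^\star_e|$ is at most $|\Theta_e^\star|^2$ if $|\Theta^\star_e|\ge\lambda$, and at most $\lambda^2$ otherwise. Hence $\lambda\|\mathcal P_M\Theta^\star\|_1\le D^2+K_\lambda\lambda^2$. It follows that

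$$
\Delta\|\mathcal P_M\Theta^\star\|_1\le\frac\alpha4D^2+\frac\alpha8K_\lambda\lambda^2.
$$

Substituting this into (11) and multiplying by $2/L$ proves the theorem. $\square$

### C.4 Proof of Theorem 4

Conditional on the earlier rounds, the input to AEE is fixed. By Theorem 1, each call fails with probability at most $\delta/T$. So all calls succeed with probability at least $1-\delta$. This event does not refer to $\Theta^\star$ or $\lambda$.

On this event, iterate Theorem 3 from $\Theta^0=0$. The error bound follows from $\sum_{j\ge0}(1-\frac1{2\kappa})^j=2\kappa$.

In each round, the residuals cost $O(nk)$. Since $|S|\le k+cR$, the gradient on $S$ and the thresholding cost $\widetilde O(n(k+R))$. Lemma 2 bounds the cost of AEE. $\square$

### C.5 Proof of Theorem 5

Assumption 1 holds because $f'(z,y)=z-y$.

The functions $x_ax_b$, $(a,b)\in\mathcal I$, have second moment 1 and magnitude at most $A^2$. In the product of two different such functions, at least two coordinates occur exactly once. One of them is not the constant coordinate, so the product has mean zero. The functions are thus orthonormal.

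Apply Fact C with $s=m\ge2k$, $N=P$ and $M=A^2$. Since $F$ is quadratic, this gives Assumption 2 with the stated constants.

Condition on such a design. We have $u(\Theta^\star)=-\xi$. Each entry of $\nabla F(\Theta^\star)$ is sub-Gaussian with variance proxy at most $\sigma_0^2L_1/n\le3\sigma_0^2/(2n)$. Its square therefore exceeds $12\sigma_0^2\ln p/n$ with probability at most $2p^{-4}$. A union bound over $\mathcal I$ gives the bound on $\zeta$.

If $\sigma_0=0$, then $\sigma=0$. Otherwise, integrating the moment generating bound against a Gaussian gives $\mathbb E\exp(\xi_i^2/(4\sigma_0^2))\le\sqrt2$. By Markov's inequality,

$$
\Pr(\sigma>2\sigma_0)\le2^{n/2}\exp(-n)\le\exp(-n/2)=O(p^{-2}).\qquad\square
$$

### C.6 Proof of Corollary 6

With the constants of Theorem 5, we have $\kappa=3$, condition (4) holds, and $(8\sigma/\alpha)\sqrt{\Lambda/R}\le40\sigma_0/\sqrt R$. Take $\delta=p^{-2}$, so that $d=O(\log p)$. Theorem 4 then gives (5), provided $m\ge cqR$.

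We check this condition and the cost in each case, for large $p$. In all cases, the input size and the term $n(k+R)$ are $\widetilde O(mp)$.

*(a)* Here $3\mu+r\le(4+3\epsilon)\gamma+o(1)<2$. Take $q=\lfloor2/(3\mu+r)\rfloor$. Then $1\le q\le\log_2p$, so $m\ge cqR$. Also $1-r/\mu\ge\epsilon/(1+\epsilon)$.

Lemma 2(i) gives $E\le2-\epsilon/(4+4\epsilon)$. The term $mp\le p^{5/3}$ is within the claimed bound. If $R=p^{o(1)}$, then $q\to\infty$ and $mp=p^{1+o(1)}$, which gives the second bound. If $R=O(1)$, then in addition $r/\mu\to0$, which gives the third.

*(b)* Take $q=1$. Since $\gamma<1$, we have $m\ge cR$. Also $3\mu-r\le2$ and $\mu=(2+r)/3-o(1)$. Lemma 2(ii) and continuity give $p^E=(Rp^2)^{3/4}p^{o(1)}$.

*(c)* Take $q=1$, so that $m\ge cR$. By (1), $B=\Theta(p\log^{1-J'/2}p)$. Hence $m\le p^{1/6+o(1)}\le B^{0.172}$. By (3) and Fact B, one round costs

$$
O(p^2\log^{C_2-J'}p)+\widetilde O(mp),
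$$

where $C_2$ is an absolute constant. Choose $J'\ge J+C_2$. $\square$

## Appendix D. Proof for Section 5

### D.1 Proof of Proposition 7

We use the rank and trace argument behind Welch's bound [24]. For $e\in\mathcal I$, let $\mathbf 1_e$ be the corresponding unit vector. For a batch $\mathcal B$, let $H_{\mathcal B}$ be the $P\times P$ matrix whose column $e$ is

$$
\nabla f_{\mathcal B}(\mathbf 1_e)-\nabla f_{\mathcal B}(0).
$$

Every column is a linear combination of the $m_0$ vectors $(x_{ia}x_{ib})_{(a,b)\in\mathcal I}$, $i\in\mathcal B$. So $H_{\mathcal B}$ has rank at most $\min\{m_0,P\}$. By (6), every column has norm at most $L_0$. This remains true if (6) is read for full $p\times p$ gradients, since restricting to $\mathcal I$ cannot increase a norm.

Adding the two strong convexity inequalities between $0$ and $\mathbf 1_e$ gives

$$
\langle\nabla F(\mathbf 1_e)-\nabla F(0),\mathbf 1_e\rangle\ge\alpha_0.
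$$

The average of $f_{\mathcal B}$ over all batches is $F$. Hence some batch has $\operatorname{tr}H_{\mathcal B}\ge\alpha_0P$. The trace is at most the sum of the singular values, so

$$
\alpha_0P\le\sqrt{\operatorname{rank}H_{\mathcal B}}\;\|H_{\mathcal B}\|_F\le L_0\sqrt{P\min\{m_0,P\}}.
$$

Thus $z=\alpha_0^2/L_0^2$ satisfies $z\le\min\{m_0/P,1\}$. This proves the first claim.

Minimizing over $\eta$ gives $\kappa_1\ge(1+\sqrt{K/k})(1-z/2)$. If $K/k\ge z$, then $\kappa_1\ge(1+z)(1-z/2)\ge1$. So $\kappa_1<1$ implies $K/k<z\le m_0/P$, that is, $m_0k>KP$. $\square$
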